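\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dir}{dir}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\pv}{p_{\mathrm{vol}}}

\title{An Ellipsoid Barrier for Selective Inference on Cluster Means\\ Under Unknown Covariance, and Its Sharpness for $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
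After clustering a data set, analysts want to know how the population means of two estimated clusters differ. For Gaussian data, the published tests that are valid in finite samples given the clustering either require the covariance matrix or test the stronger hypothesis that all observations in the two clusters have one mean. We study the original question, with arbitrary means and an unknown common covariance. The answer is governed by an ellipsoid: the Mahalanobis ball that has the segment from the true to the observed difference as a diameter. For every clustering algorithm and sample size, the probability that a valid level-$\alpha$ test rejects a hypothesized difference while it lies in this ellipsoid is at most $\alpha$. We then construct a $p$-value that is valid in finite samples for every algorithm, and prove that after $k$-means it tends to zero at almost every value outside the limiting ellipsoid. This power result assumes a fixed dimension and number of clusters, means drawn from a compactly supported distribution, a unique nondegenerate population optimum, and $k$-means solved exactly or with a growing number of restarts. It needs no separation between the groups. Under these conditions, equality of the two averages after $2$-means is tested consistently whenever their limiting difference is nonzero. In contrast, we give a mixture in which every feature differs between the clusters, yet no valid test of any single feature has limiting power above $\alpha$.
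\end{abstract}

\section{Introduction}
\label{sec:intro}

A clustering algorithm places dissimilar observations in different groups. The sample means of two estimated clusters therefore differ even when the population means do not, and part of any observed difference is selection bias. The size of that part depends on the noise covariance, which is rarely known. This paper asks how much of the observed difference can be shown to be real without knowing it.

Let the rows of $X\in\R^{n\times p}$ be independent, with
\begin{equation}
\label{eq:model}
X_i\sim\mathcal N_p(\mu_i,\Sigma),\qquad i=1,\dots,n,
\end{equation}
where both $\mu\in\R^{n\times p}$ and $\Sigma\succ0$ are unknown and unrestricted. An algorithm returns a partition $\C(X)$ of the rows into $K\ge2$ clusters. For two of them, $C_1$ and $C_2$, put $\nu_i=\one\{i\in C_1\}/|C_1|-\one\{i\in C_2\}/|C_2|$. The observed and the true differences in means are
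\[
\hat\Delta=X^\top\nu,\qquad \delta=\mu^\top\nu .
\]
For $d\in\R^p$ we consider
\begin{equation}
\label{eq:null}
H_0(d):\ \delta=d .
\end{equation}
Following \citet{FST} and \citet{GBW}, a $p$-value $\tilde p$ for \eqref{eq:null} is called \emph{valid} if
\begin{equation}
\label{eq:valid}
\Prob_{\mu,\Sigma}\big(\tilde p\le\alpha\mid C_1,C_2\in\C(X)\big)\le\alpha
\end{equation}
for all $\alpha\in(0,1)$, all pairs selected with positive probability, all $\mu$ with $\mu^\top\nu=d$, and all $\Sigma\succ0$.

The hypothesis $H_0(0)$ is the one tested by \citet{GBW} and \citet{CW} when $\Sigma$ is known. \citet{CG26} remove the need for $\Sigma$ by testing instead that all rows in $C_1\cup C_2$ have the same mean. That hypothesis already fails when a single row of a third group is assigned to one of the two clusters, and rejecting it says nothing about the size of $\delta$. The first open problem that they list is to test $H_0(0)$ with $\Sigma$ unknown.

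We solve this problem and determine which hypotheses $H_0(d)$ can be rejected. Define the ellipsoid
\begin{equation}
\label{eq:ell}
\El(\hat\Delta,\delta)=\big\{d\in\R^p:(\hat\Delta-d)^\top\Sigma^{-1}(\delta-d)\le0\big\}.
\end{equation}
In the Mahalanobis geometry it is the ball with diameter $[\delta,\hat\Delta]$, so its diameter is the estimation error. We prove three results.
\begin{enumerate}
\item \emph{Values inside the ellipsoid cannot be rejected} (Theorem~\ref{thm:barrier}). For any algorithm, any $n$ and $p$, and any valid $p$-value, the probability that $\tilde p\le\alpha$ and $d\in\El(\hat\Delta,\delta)$ is at most $\alpha$.
\item \emph{A valid $p$-value} (Theorem~\ref{thm:valid}). We construct a $p$-value $\pv(d)$ that satisfies \eqref{eq:valid} for any algorithm and any $n$ and $p$. It is computed by rerunning the algorithm on a list of perturbed data sets and solving a linear program.
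\item \emph{Values outside the ellipsoid are rejected} (Theorem~\ref{thm:main}). After $k$-means, $\pv(d)\to0$ for every $d$ outside the limiting ellipsoid, apart from finitely many hyperplanes. Here $p$ and $K$ are fixed, the means are drawn from a compactly supported distribution, the population optimum is unique and nondegenerate, and $k$-means is solved exactly or with a growing number of restarts.
\end{enumerate}
Under the conditions of the third result, the ellipsoid is thus the smallest possible limit of a selective confidence set, up to sets of volume zero.

As an illustration, draw each mean as $u$ or $-u$ with equal probability, where $\|u\|=1$, let $\Sigma=I_p$, and apply $2$-means. As $n\to\infty$, about $16\%$ of the rows are misclassified, $\delta\to1.37u$, and $\hat\Delta\to2.33u$. Our test rejects $H_0(0)$ with probability tending to one. But if $u$ has equal entries and $p\ge15$, then the limiting ball meets every coordinate hyperplane. In that case no valid test of a single feature has limiting power above its level (Corollary~\ref{cor:example}).

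\subsection{Related work}

Exact tests of $H_0(0)$ with known covariance were given by \citet{GBW} for hierarchical clustering and by \citet{CW} for $k$-means; \citet{CG25} treat single features. Plugging in an overestimate of the covariance gives asymptotic error control under further assumptions \citep{GBW,GD}. The finite-sample tests of \citet{YB}, for $\Sigma=\sigma^2I_p$, and of \citet{CG26}, for general $\Sigma$, concern the stronger null of a common mean. \citet{DZW} cluster a randomized copy of the data and test, asymptotically, that two clusters have the same distribution.

The obstacle to testing \eqref{eq:null} was pointed out by \citet{FST} in regression: when the mean and the variance are both unrestricted, conditioning on the sufficient statistics of the null leaves too little randomness for a useful test. We avoid it by allowing a strict inequality in \eqref{eq:valid}. For the Lasso with known variance, \citet{Ota} shows that conservative procedures which do not condition on signs can greatly outperform exact ones. We too use parts of the selection event that are far from the observed data.

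Several ingredients are classical. Ellipsoids like \eqref{eq:ell} describe the range of matrix-weighted averages \citep{CL}. The relation between selection bias and the gradient of a mixture density is Tweedie's formula \citep{Efron}. That a noise level can be bounded from one side only is an instance of the one-sided inference of \citet{Donoho}. Our lower bound uses the representation of the Laplace density as a normal scale mixture \citep{AM}. Each perturbation in our test yields an e-value \citep{VW} through a density ratio times a Jacobian, the device behind the moves of \citet{Green} and \citet{Jarzynski}. Other tests that need no normalizing constant are those of \citet{BC} and \citet{DER}. Our regularity condition for $k$-means follows \citet{Pollard81,Pollard82}.

\subsection{Notation and organization}

Rows of matrices are treated as column vectors, $\|\cdot\|$ is the Euclidean norm, $\dir(w)=w/\|w\|$, and $\Lambda=\Sigma^{-1}$. The density of $X$ under \eqref{eq:model} is $f_{\mu,\Sigma}$, and $\phi$ and $\Phi$ are the standard normal density and distribution function. The algorithm $\C$ is a measurable function of the data, with any random seed held fixed. For centers $\theta=(\theta_1,\dots,\theta_K)$ and $x\in\R^p$, the \emph{slack}
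\[
\sigma_{kl}(x;\theta)=\|x-\theta_l\|^2-\|x-\theta_k\|^2
\]
is affine in $x$ and vanishes on the bisector of $\theta_k$ and $\theta_l$. The Voronoi cell $V_k(\theta)$ is the set where $\sigma_{kl}\ge0$ for all $l$.

Section~\ref{sec:barrier} gives the lower bound, Section~\ref{sec:test} constructs the test, and Section~\ref{sec:power} shows that the two match after $k$-means. Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{What no valid test can reject}
\label{sec:barrier}

We first explain informally where the ellipsoid comes from. Suppose that the means are drawn from a distribution $G$, so that the rows have density $f=G*\mathcal N_p(0,\Sigma)$, and that the two clusters fill regions $V_1$ and $V_2$. By Tweedie's formula,
\[
\delta\approx\hat\Delta-\Sigma F,\qquad F=\E[\nabla\log f(X_i)\mid X_i\in V_2]-\E[\nabla\log f(X_i)\mid X_i\in V_1].
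\]
The vector $F$ is determined by $f$, but $\Sigma$ is not. Any $\Sigma_0\preceq\Sigma$ explains the same density if we count part of the noise as variation in the means. The corresponding differences $\hat\Delta-\Sigma_0F$ fill out an ellipsoid with diameter $[\hat\Delta-\Sigma F,\hat\Delta]$.

The next theorem makes this exact. It needs neither random means nor any structure in the algorithm.

\begin{theorem}[The ellipsoid barrier]
\label{thm:barrier}
Let $\C$ be any clustering algorithm and let $\tilde p$ be a valid, possibly randomized, $p$-value for $H_0(d)$. Then for every $\mu$, every $\Sigma\succ0$, and every $\alpha\in(0,1)$,
\[
\Prob_{\mu,\Sigma}\big(\tilde p\le\alpha\ \text{and}\ d\in\El(\hat\Delta,\delta)\ \big|\ C_1,C_2\in\C(X)\big)\le\alpha .
\]
\end{theorem}

The proof, in Appendix~\ref{app:barrier}, builds a positive combination of null densities that never exceeds $f_{\mu,\Sigma}$ and equals it wherever $d\in\El(\hat\Delta,\delta)$. If the groups are fixed in advance, the ellipsoid shrinks at the usual rate $n^{-1/2}$. If they are obtained by clustering overlapping data, the selection bias persists, and the ellipsoid can keep a positive volume however large $n$ is.

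\section{A selective $p$-value for arbitrary means and covariance}
\label{sec:test}

Throughout this section we fix $d$ and a partition $\{C_1,\dots,C_K\}$, and write $n_k=|C_k|$ and $A=\{x:\C(x)=\{C_1,\dots,C_K\}\}$.

\subsection{Reducing the covariance to one number}

We move the rows only in the direction of $\hat\Delta-d$. Put
\[
v=\dir(\hat\Delta-d),\qquad y=\big(X-\nu d^\top/\|\nu\|^2\big)v\in\R^n,\qquad B=X-yv^\top,
\]
and define the perturbed data set $x(z)=B+zv^\top$ for $z\in\R^n$. Then $x(y)=X$, $B^\top\nu=d$, and $\nu^\top y=\|\hat\Delta-d\|$, which is positive almost surely. As a function of $z$,
\begin{equation}
\label{eq:fiber}
f_{\mu,\Sigma}(x(z))\propto\exp\big(\eta^\top z-\tfrac\lambda2\|z\|^2\big),
\qquad \eta=(\mu-B)\Lambda v,\quad \lambda=v^\top\Lambda v .
\end{equation}
Under $H_0(d)$ we have $\nu^\top\eta=(\delta-d)^\top\Lambda v=0$. The nuisance parameters have become a vector $\eta\perp\nu$ and a scalar $\lambda>0$.

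\subsection{The selective $p$-value}

A \emph{move} is a measurable, possibly randomized, rule that maps $(v,B,y)$ to a point $z\in\R^n$ and a weight $\rho\ge0$, in such a way that for every $(v,B)$ and every measurable $F\ge0$,
\begin{equation}
\label{eq:move}
\int_{\nu^\top y>0}\E[\rho F(z)]\,dy\le\int_{\R^n}F(z)\,dz .
\end{equation}
The basic example is an injective map $z=T(y)$ with $\rho=|\det DT(y)|$, the factor by which $T$ expands volume.

Take $N$ moves, with outputs $(z_j,\rho_j)$. Call move $j$ \emph{accepted} if $x(z_j)\in A$, $\rho_j>0$, and $\nu^\top z_j\ne0$. Give it the score
\[
r_j=\log\rho_j+(p-1)\log\big(|\nu^\top z_j|/\nu^\top y\big).
\]
Let $L$ be the maximum of $\sum_jw_jr_j$ over probability vectors $w$ on the accepted moves such that
\begin{equation}
\label{eq:lp}
\sum_jw_j(z_j-y)\in\mathrm{span}(\nu),\qquad \sum_jw_j\big(\|z_j\|^2-\|y\|^2\big)\le0,
\end{equation}
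with $L=-\infty$ if there is no such vector. Our $p$-value is
\begin{equation}
\label{eq:pv}
\pv(d)=\min\{1,\,2Ne^{-L}\}.
\end{equation}

\begin{theorem}[Finite-sample validity]
\label{thm:valid}
Take any clustering algorithm, any $n$ and $p$, and any $N$ moves. If $\mu^\top\nu=d$, $\Sigma\succ0$, and $A$ has positive probability, then
\[
\Prob_{\mu,\Sigma}\big(\pv(d)\le\alpha\mid X\in A\big)\le\alpha\qquad\text{for all }\alpha\in(0,1).
\]
In particular $\pv(d)$ is valid in the sense of \eqref{eq:valid}, and $\{d:\pv(d)>\alpha\}$ is a confidence set for $\delta$ with selective coverage at least $1-\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:valid}. By \eqref{eq:fiber}, the constraints \eqref{eq:lp} ensure that under \emph{every} null distribution the perturbed data sets have, on average, at least the log-density of the observed one. If they also give the same clusters and occupy much more volume, then the observed data are improbable under every null.

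\subsection{Three kinds of moves}
\label{sec:moves}

The following moves are designed for $k$-means. They use the scales
\[
h=n^{-0.6},\qquad s=n^{-0.65},\qquad\gamma=n^{-0.7},\qquad\epsilon=n^{-0.1}/13,\qquad H=n^{0.75}.
\]

\paragraph{The shift.} This move brings $\hat\Delta$ slightly closer to $d$ and corrects the rows that are near a boundary. Let $a=-ns\nu$, and write $a_k$ for the common value of its entries on $C_k$. Let $\omega$ be the vector of cluster centroids rounded to $n^{-1}\mathbb Z^{Kp}$, and put $q_{kl}=2v^\top(\omega_k-\omega_l)$. For $i\in C_k$ and $l\neq k$ with $q_{kl}\ne0$, let $x^\circ_{il}$ be the point where the line $B_i+\R v$ meets the bisector of $\omega_k$ and $\omega_l$. Let $\beta_{il}$ be the number
\[
\gamma-2(a_k-a_l)\,v^\top(x^\circ_{il}-\omega_l)
\]
truncated to $[-h/K,h/K]$. With $\chi(t)=\min\{1,(2-t)_+\}$, define
\begin{equation}
\label{eq:shift}
T_\omega(y)=y+a+b(y),\qquad
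b_i(y)=\sum_{l\ne k:\,q_{kl}\ne0}\frac{\beta_{il}}{q_{kl}}\,\chi\Big(\frac{\sigma_{kl}(B_i+y_iv;\omega)}h\Big),\quad i\in C_k .
\end{equation}
The move is $z_0=T_\omega(y)$ with weight $\rho_0=\Pi(\omega)\det DT_\omega(y)$. The factor $\Pi(\omega)=\prod_{k,j}\frac13(1+n|\omega_{kj}|)^{-2}$ pays for choosing $\omega$ from the data.

\paragraph{The spreads.} These moves push nearby rows apart without changing their sum. Fix an enumeration $(c_m,\varrho_m)$, $m\ge1$, of the balls in $\R^p$ with rational center and positive rational radius. Divide the rows into consecutive triples. On the triple $(i,j,k)$ define
\begin{equation}
\label{eq:spread}
g_m(y)=\Big(1-\varrho_m^{-2}\!\!\sum_{\ell\in\{i,j,k\}}\!\!\|x_\ell-c_m\|^2\Big)_+^3\;
\big(v^\top(x_j-x_k),\ v^\top(x_k-x_i),\ v^\top(x_i-x_j)\big),
\end{equation}
where $x=x(y)$, and set $g_m=0$ on leftover rows. For $m\le M$, the two moves are $z_{m,\pm}=T_\omega(y\pm\epsilon g_m(y))$. Their weights are $\Pi(\omega)$ times the absolute Jacobian determinants of these maps, with $\omega$ held fixed.

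\paragraph{The separations.} These moves pull all clusters far apart along $v$, so that the rows of the outermost cluster are free to travel a long way. For each $k$, rank the clusters $0,\dots,K-1$ by a fixed rule that puts $C_k$ last. Let $\zeta^k_i$ be $(\log n)^2$ times the rank of the cluster of row $i$. Let $b^{k,+}$ and $b^{k,-}$ be the positive and negative parts of $b(y)$, set to zero outside $C_k$. With $U$ uniform on $[0,1]^n$, the two moves are
\begin{equation}
\label{eq:sep}
z^{k,\pm}=y\pm\big(\zeta^k+U+Hb^{k,\mp}\big),\qquad\text{with weight }\ 2^{-n}e^{-\sum_i|y_i|}.
\end{equation}

\begin{proposition}
\label{prop:moves}
These $N=1+2M+2K$ rules satisfy \eqref{eq:move}.
\end{proposition}

The proof is in Appendix~\ref{app:moves}. Each kind of move has its own role in \eqref{eq:lp}. The shift lowers $\|y\|^2$, and its Jacobian measures the component along $v$ of the vector $F$ of Section~\ref{sec:barrier}. The spreads spend the decrease in $\|y\|^2$ on volume, at a rate that reveals an upper bound on the noise. The separations cancel the correction $b$, which would otherwise let a few extreme entries of $\eta$ explain the data.

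\section{Power after $k$-means clustering}
\label{sec:power}

\subsection{Assumptions}

We now let $n\to\infty$ with $p$, $K$, and $\Sigma$ fixed. The two conditions below are used only to study power.

\begin{condition}[The population]
\label{c:pop}
The means $\mu_i$ are drawn independently from a compactly supported distribution $G$, and \eqref{eq:model} holds given $\mu$. The function $W(\theta)=\E\min_k\|X_1-\theta_k\|^2$ has a minimizer $\theta^*$ that is unique up to relabeling. It is twice continuously differentiable near $\theta^*$, and $\nabla^2W(\theta^*)\succ0$.
\end{condition}

For a data set $x$, write $W_x(\theta)=n^{-1}\sum_i\min_k\|x_i-\theta_k\|^2$.

\begin{condition}[The algorithm]
\label{c:alg}
There are $R_n\to\infty$ fixed, disjoint $K$-tuples of row indices with the following property. On every input $x$ with at least $K$ distinct rows, $\C$ returns $K$ nonempty clusters whose centroids $\theta$ satisfy
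\begin{enumerate}
\item[(i)] each row is at least as close to its own centroid as to any other;
\item[(ii)] $W_x(\theta)\le W_x(x_{\iota_1},\dots,x_{\iota_K})$ for each of the tuples $\iota$.
\end{enumerate}
\end{condition}

Condition~\ref{c:alg} holds for the exact $k$-means solution. It also holds for the best of $R_n$ runs of Lloyd's algorithm, started at the tuples and run to convergence, with empty clusters refilled.

Write $V_k^*=V_k(\theta^*)$ and $\bar\mu_k^*=\E[\mu_1\mid X_1\in V_k^*]$. We number the estimated clusters so that their centroids $\hat\theta$ are as close as possible to $\theta^*$, and we test the first two. Any pair can be treated by relabeling $\theta^*$. The vectors $\hat\Delta$ and $\delta$ converge in probability to
\[
\Delta^*=\theta_1^*-\theta_2^*,\qquad\delta^*=\bar\mu_1^*-\bar\mu_2^*,
\]
and we put $\El^*=\El(\Delta^*,\delta^*)$.

\subsection{The ellipsoid is sharp}

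\begin{theorem}[The limit of selective inference after $k$-means]
\label{thm:main}
Assume Conditions~\ref{c:pop} and~\ref{c:alg}. Compute $\pv$ from the moves of Section~\ref{sec:moves}, with $M\to\infty$ and $M\le n$.
\begin{enumerate}
\item[(a)] If $d$ lies in the interior of $\El^*$, then every sequence of valid $p$-values for $H_0(d)$ satisfies
\[
\limsup_{n\to\infty}\Prob(\tilde p\le\alpha)\le K(K-1)\alpha\qquad\text{for all }\alpha,
\]
so none tends to zero in probability. If $\bar\mu^*_1,\dots,\bar\mu^*_K$ are distinct, the bound improves to $\alpha$.
\item[(b)] If $d\notin\El^*$ and $(\Delta^*-d)^\top(\theta_k^*-\theta_l^*)\ne0$ for all $k\ne l$, then
\[
\Prob\big(\pv(d)\le\exp(-n^{1/3})\big)\to1 .
\]
\item[(c)] The confidence set $\mathcal S_n=\{d:\pv(d)>1/n\}$ converges to $\El^*$ in the following sense: for every bounded Borel set $D$, the volume of $(\mathcal S_n\,\triangle\,\El^*)\cap D$ tends to zero in mean.
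\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The factor $K(K-1)$ in (a) arises because we identify the tested pair by its location in the data. Since $M$ may grow arbitrarily slowly, so may the number of extra runs of the algorithm.

\subsection{Two clusters, and single features}

With two clusters, the barrier does not obstruct the test of equal averages.

\begin{corollary}[Consistency for equal averages]
\label{cor:two}
In the setting of Theorem~\ref{thm:main}, let $K=2$. If $\delta^*\ne0$, then $\Prob(\pv(0)\le\exp(-n^{1/3}))\to1$.
\end{corollary}

It can, however, obstruct the search for the features that distinguish the clusters. A $p$-value for the hypothesis $\delta_j=0$ that is valid for all means and covariances is valid for $H_0(d)$ whenever $d_j=0$, so Theorem~\ref{thm:main}(a) applies to it.

\begin{corollary}[Two symmetric groups]
\label{cor:example}
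Let $K=2$ and $\Sigma=I_p$, and let $G$ put mass $1/2$ on each of $\pm\kappa u$, where $\|u\|=1$ and $\kappa>0$ is arbitrary. Then Condition~\ref{c:pop} holds, and
\[
\delta^*=2\kappa\{2\Phi(\kappa)-1\}u,\qquad\Delta^*=\delta^*+4\phi(\kappa)u .
\]
Hence, for an algorithm and moves as in Theorem~\ref{thm:main}, $\pv(0)\to0$ in probability. On the other hand, if
\[
|u_j|<\frac{\phi(\kappa)}{\kappa\{2\Phi(\kappa)-1\}+\phi(\kappa)},
\]
then every valid level-$\alpha$ test of $\delta_j=0$ has limiting power at most $\alpha$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. At $\kappa=1$ the threshold is about $0.262$, which exceeds $15^{-1/2}$. This is the example of Section~\ref{sec:intro}.

\section{Discussion}
\label{sec:disc}

Equality of two cluster averages can be tested in finite samples with no knowledge of the covariance and no homogeneity within the clusters. The cost of this generality is the ellipsoid \eqref{eq:ell}. No valid test can avoid that cost, and under Conditions~\ref{c:pop} and~\ref{c:alg} our test incurs no further cost in the limit, outside a set of volume zero. To resolve values inside the ellipsoid one needs more information, such as replicate measurements or a restriction on the means.

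Several questions remain. First, the moves were chosen for the proof and have not been tuned or evaluated numerically. They may need very large samples, although Theorem~\ref{thm:valid} allows any other moves to be used. Second, the power analysis covers only $k$-means in fixed dimension. We do not know whether the barrier is sharp for hierarchical or graph-based clustering of overlapping groups. Third, Theorem~\ref{thm:main}(b) is pointwise in $d$ and omits the directions that are parallel to a bisector. It therefore does not yield a consistent test for a single feature when the corresponding hyperplane misses the ellipsoid. Fourth, we have not determined how fast a confidence set can approach $\El^*$.

\begin{thebibliography}{99}
\small
\bibitem[Andrews and Mallows(1974)]{AM} D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal distributions. \emph{J. R. Stat. Soc. B}, 36:99--102, 1974.
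\bibitem[Besag and Clifford(1989)]{BC} J.~Besag and P.~Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika}, 76:633--642, 1989.
\bibitem[Chamberlain and Leamer(1976)]{CL} G.~Chamberlain and E.~E. Leamer. Matrix weighted averages and posterior bounds. \emph{J. R. Stat. Soc. B}, 38:73--84, 1976.
\bibitem[Chen and Gao(2025)]{CG25} Y.~T. Chen and L.~L. Gao. Testing for a difference in means of a single feature after clustering. \emph{Biostatistics}, 26, 2025. arXiv:2311.16375.
\bibitem[Chen and Gao(2026)]{CG26} Y.~T. Chen and L.~L. Gao. Selective inference for clustering under unknown covariance. arXiv:2610.17458, 2026.
\bibitem[Chen and Witten(2023)]{CW} Y.~T. Chen and D.~M. Witten. Selective inference for $k$-means clustering. \emph{J. Mach. Learn. Res.}, 24(152):1--41, 2023.
\bibitem[Dharamshi et~al.(2026)]{DZW} A.~Dharamshi, R.~Zou, and D.~Witten. Testing hypotheses via orthogonalization. arXiv:2606.29732, 2026.
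\bibitem[Dombowsky et~al.(2026)]{DER} A.~Dombowsky, B.~E. Engelhardt, and A.~Ramdas. Besag--Clifford e-values for unnormalized testing. arXiv:2603.15845, 2026.
\bibitem[Donoho(1988)]{Donoho} D.~L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.}, 16:1390--1420, 1988.
\bibitem[Efron(2011)]{Efron} B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 106:1602--1614, 2011.
\bibitem[Fithian et~al.(2014)]{FST} W.~Fithian, D.~Sun, and J.~Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
\bibitem[Gao et~al.(2024)]{GBW} L.~L. Gao, J.~Bien, and D.~Witten. Selective inference for hierarchical clustering. \emph{J. Amer. Statist. Assoc.}, 119:332--342, 2024.
\bibitem[Gonz\'alez-Delgado et~al.(2023)]{GD} J.~Gonz\'alez-Delgado, M.~Deronzier, J.~Cort\'es, and P.~Neuvial. Post-clustering inference under dependence. arXiv:2310.11822, 2023.
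\bibitem[Green(1995)]{Green} P.~J. Green. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. \emph{Biometrika}, 82:711--732, 1995.
\bibitem[Jarzynski(2002)]{Jarzynski} C.~Jarzynski. Targeted free energy perturbation. \emph{Phys. Rev. E}, 65:046122, 2002.
\bibitem[Ota(2026)]{Ota} H.~Ota. Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785, 2026.
\bibitem[Pollard(1981)]{Pollard81} D.~Pollard. Strong consistency of $k$-means clustering. \emph{Ann. Statist.}, 9:135--140, 1981.
\bibitem[Pollard(1982)]{Pollard82} D.~Pollard. A central limit theorem for $k$-means clustering. \emph{Ann. Probab.}, 10:919--926, 1982.
\bibitem[Vovk and Wang(2021)]{VW} V.~Vovk and R.~Wang. E-values: calibration, combination and applications. \emph{Ann. Statist.}, 49:1736--1754, 2021.
\bibitem[Yun and Barber(2023)]{YB} Y.-J. Yun and R.~F. Barber. Selective inference for clustering with unknown variance. \emph{Electron. J. Stat.}, 17:1923--1946, 2023.
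\end{thebibliography}

\appendix

\section{Proofs for Sections~\ref{sec:barrier} and~\ref{sec:test}}

\subsection{Proof of Theorem~\ref{thm:barrier}}
\label{app:barrier}

Let $A'=\{x:C_1,C_2\in\C(x)\}$, and let $\mathrm{rej}(x)$ be the probability that $\tilde p\le\alpha$ on the data set $x$. We use no property of $A'$, so after translating $X$, $\mu$, and $A'$ by $\nu d^\top/\|\nu\|^2$ we may take $d=0$. Validity says that
\begin{equation}
\label{eq:cone}
\int_{A'}\mathrm{rej}(x)\,g(x)\,dx\le\alpha\int_{A'}g(x)\,dx
\end{equation}
for every null density $g$. By Tonelli's theorem, \eqref{eq:cone} extends to integrals of null densities against $\sigma$-finite positive measures.

Put $\mu_0=\mu-\nu\delta^\top/\|\nu\|^2$, $c=\Lambda\delta/\|\nu\|$, and $S(x)=\dir(\nu)^\top xc$. Then $\mu_0^\top\nu=0$ and $f_{\mu_0,\Sigma}\propto e^{-S}f_{\mu,\Sigma}$. For $\tau>0$ and $w\in\nu^\perp$, the function
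\[
f_{\mu_0,\Sigma}(x)\exp\big(-\tfrac\tau2\|xc-w\|^2\big)
\]
is proportional to the density of model \eqref{eq:model} with covariance $\Sigma_\tau=(\Lambda+\tau cc^\top)^{-1}$ and mean $(\mu_0\Lambda+\tau wc^\top)\Sigma_\tau$. This mean satisfies the null, because $\nu^\top\mu_0=0$ and $\nu^\top w=0$.

Integrating over $w\in\nu^\perp$ shows that \eqref{eq:cone} holds for $g=f_{\mu_0,\Sigma}\,e^{-\tau S^2/2}$. Now take $\tau=Z^{-2}$ with $Z$ standard normal, for which $\E e^{-\tau S^2/2}=e^{-|S|}$. We conclude that \eqref{eq:cone} holds for
\[
g=f_{\mu,\Sigma}\,e^{-S-|S|}.
\]
Since $\one\{S\le0\}\le e^{-S-|S|}\le1$, this gives $\E_{\mu,\Sigma}[\mathrm{rej}(X)\one\{S(X)\le0\}\mid X\in A']\le\alpha$. Finally, $S(X)=\hat\Delta^\top\Lambda\delta/\|\nu\|^2$, so $S(X)\le0$ exactly when $0\in\El(\hat\Delta,\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}
\label{app:valid}

We first express Lebesgue measure in the coordinates $(v,B,y)$. For a unit vector $v$, the matrix $B$ ranges over the affine space
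\[
\mathcal B_v=\big\{B:B^\top\nu=d,\ (B-\nu d^\top/\|\nu\|^2)v=0\big\}=\mathcal B_{-v}.
\]
Write $x^\top\nu-d=tv$ in polar coordinates, which contributes the factor $t^{p-1}$. For fixed $v$, split the projection of $x$ onto $\nu^\perp$ orthogonally into its component along $v$ and the rest. The component along $v$ and the scalar $t=\nu^\top y$ together make up $y$. So there is a constant $c_0$ such that, for every measurable $F\ge0$,
\begin{align}
\int F(x)\,dx&=c_0\int_{\|v\|=1}\int_{\mathcal B_v}\int_{\nu^\top y>0}(\nu^\top y)^{p-1}F(x(y))\,dy\,dB\,dv\label{eq:polar1}\\
&=\frac{c_0}2\int_{\|v\|=1}\int_{\mathcal B_v}\int_{\R^n}|\nu^\top z|^{p-1}F(x(z))\,dz\,dB\,dv.\label{eq:polar2}
\end{align}
The second line uses the symmetry $(v,z)\mapsto(-v,-z)$.

With the true parameters $(\mu,\Sigma)$, define
\[
E_j=\one\{x(z_j)\in A\}\,\rho_j\,\frac{|\nu^\top z_j|^{p-1}f_{\mu,\Sigma}(x(z_j))}{(\nu^\top y)^{p-1}f_{\mu,\Sigma}(X)} .
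\]
Compute $\E E_j$ by \eqref{eq:polar1}. The denominator cancels, and \eqref{eq:move} followed by \eqref{eq:polar2} gives $\E E_j\le2\Prob(X\in A)$. Hence $\E[\sum_jE_j\mid X\in A]\le2N$.

For an accepted move, \eqref{eq:fiber} gives
\[
\log E_j=r_j+\eta^\top(z_j-y)-\tfrac\lambda2\big(\|z_j\|^2-\|y\|^2\big).
\]
Under the null, $\eta\perp\nu$. Every $w$ satisfying \eqref{eq:lp} therefore has $\sum_jw_jr_j\le\sum_jw_j\log E_j\le\log\sum_jE_j$. Thus $e^L\le\sum_jE_j$, and Markov's inequality proves the claim. Averaging over the partitions that contain $C_1$ and $C_2$ gives \eqref{eq:valid}. \qed

\subsection{Proof of Proposition~\ref{prop:moves}}
\label{app:moves}

Fix $(v,B)$ and a value of $\omega$. The numbers $\beta_{il}$ then do not depend on $y$. The map $T_\omega$ acts coordinatewise, and almost everywhere
\begin{equation}
\label{eq:bprime}
\frac{\partial b_i}{\partial y_i}=-\frac1h\sum_{l}\beta_{il}\,\one\{h<\sigma_{kl}(B_i+y_iv;\omega)<2h\},\qquad i\in C_k .
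\end{equation}
This is at most $(K-1)/K$ in absolute value, so $T_\omega$ is injective and Lipschitz.

On a triple, let $u\in\R^3$ have entries $v^\top(x_\ell-c_m)$; it differs from the corresponding part of $y$ by a constant. Then
\begin{equation}
\label{eq:gform}
g_m=(c'-\|u\|^2/\varrho_m^2)_+^3\,Ju,
\end{equation}
where $c'\le1$ does not depend on $y$ and $J$ is antisymmetric with operator norm $\sqrt3$. Hence $\|Dg_m\|\le\sqrt3+6\sqrt3<13$, and $y\mapsto y\pm\epsilon g_m(y)$ is also injective and Lipschitz.

For each fixed $\omega$, the change-of-variables formula now bounds the contribution of $\{y:\omega(y)=\omega\}$ to the left side of \eqref{eq:move} by $\Pi(\omega)\int F$. Since $\sum_\omega\Pi(\omega)\le1$, the shift and the spreads are moves. For a separation, $z$ is uniform on a unit cube given $y$, so $\E F(z)\le\int F$, and the weight is a probability density in $y$. \qed

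\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Preliminaries and notation.} All statements about the sample hold on events whose probability tends to one. We write $\tO(t)$ for a quantity bounded in norm by $t(\log n)^C$. The constants $c,C>0$ do not depend on $n$, on the row index, or on $\theta$. The proof rests on the ordering
\[
n^{-3/4}\ll\gamma\ll s\ll h\ll n^{-1/2},
\]
in which each ratio is a power of $n$.

Let $f$ be the density of $X_1$ and $\pi_k=\Prob(X_1\in V_k^*)$. Since $f>0$, the centers $\theta_k^*$ are distinct, $\pi_k>0$, and $\theta_k^*=\E[X_1\mid X_1\in V_k^*]$. Tweedie's formula, $\nabla\log f(x)=\Lambda(\E[\mu_1\mid X_1=x]-x)$, gives
\begin{equation}
\label{eq:tweedie}
\int_{V_k^*}\nabla f=\pi_k\Lambda(\bar\mu_k^*-\theta_k^*).
\end{equation}

Let $\psi(x,\theta)\in\R^{Kp}$ have $k$th block $\theta_k-x$ if $\theta_k$ is the center nearest to $x$, with ties broken by index, and zero otherwise. Put $\Psi_n(\theta)=n^{-1}\sum_i\psi(X_i,\theta)$ and $\Psi=\E\Psi_n=\frac12\nabla W$. By Condition~\ref{c:pop} there is a small ball $\Theta$ around $\theta^*$ on which the centers stay distinct and
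\begin{equation}
\label{eq:mono}
(\theta'-\theta)^\top\{\Psi(\theta')-\Psi(\theta)\}\ge c\|\theta'-\theta\|^2 .
\end{equation}

\subsection{The clustering of the observed data}

\begin{proposition}[Consistency under small perturbations]
\label{prop:cons}
Let $x'$ be a random data set with $\max_i\|x'_i-X_i\|\to0$ in probability. Then the centroids of $\C(x')$, suitably ordered, converge in probability to $\theta^*$.
\end{proposition}

\begin{proof}
The function $x\mapsto\min_k\|x-\theta_k\|$ is $1$-Lipschitz. Hence $\sup_\theta|W_{x'}(\theta)^{1/2}-W(\theta)^{1/2}|$ is at most the $2$-Wasserstein distance between the empirical law of $x'$ and $f$, which tends to zero. Since $R_n\to\infty$ and $f>0$, one of the starting tuples lies within $o_P(1)$ of $\theta^*$. By Condition~\ref{c:alg}(ii), the returned centroids $\theta'$ satisfy $W(\theta')\to W(\theta^*)$. Along a minimizing sequence no center escapes to infinity, by Fatou's lemma, because fewer than $K$ centers give a strictly larger minimum. Uniqueness of $\theta^*$ completes the proof.
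\end{proof}

\begin{proposition}[Sample estimates]
\label{prop:sample}
The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $\max_i\|X_i\|\le\log n$, and every slab of width $t$ contains $\tO(nt+1)$ rows.
\item[(b)] Every $\theta\in\Theta$ with $\Psi_n(\theta)=\tO(s)$ satisfies $\theta-\theta^*=\tO(n^{-1/2})$. This includes $\hat\theta$.
\item[(c)] For all $e=\tO(n^{-1/2})$, we have $e^\top\Psi_n(\hat\theta+e)\ge c\|e\|^2-\tO(n^{-3/4})\|e\|$.
\item[(d)] No row has both $|\sigma_{kl}(X_i;\omega)|\le2h$ and $|\sigma_{kl'}(X_i;\omega)|\le2h$ with $k,l,l'$ distinct.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first claim is a Gaussian tail bound. A slab of width $t$ has probability at most $Ct$. Apply Bernstein's inequality and a union bound to the polynomially many slabs whose normal, offset, and width lie on grids of mesh $1/n$, with offset and width $O(\log n)$. Within the ball of radius $\log n$, any slab is contained in one of these that is wider by $\tO(1/n)$.

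(b) A point of norm at most $\log n$ has different nearest centers under $\theta,\theta'\in\Theta$ only if it is within $\tO(\|\theta-\theta'\|)$ of a bisector of $\theta$. So $\{\psi(X_1,\theta)-\psi(X_1,\theta^*)\}\one\{\|X_1\|\le\log n\}$ is $\tO(1)$ and has second moment $\tO(\|\theta-\theta^*\|)$. The truncation changes its mean by $o(1/n)$. Bernstein's inequality on a grid of mesh $1/n$ gives
\begin{equation}
\label{eq:osc}
\Psi_n(\theta)=\Psi(\theta)+\Psi_n(\theta^*)+\tO\big(\sqrt{\|\theta-\theta^*\|/n}+1/n\big).
\end{equation}
By (a), passing to the nearest grid point changes $\Psi_n$ by $\tO(1/n)$, so \eqref{eq:osc} holds on all of $\Theta$. Also $\Psi_n(\theta^*)=\tO(n^{-1/2})$, since $\Psi(\theta^*)=0$. If $\Psi_n(\theta)=\tO(s)$, then $\Psi(\theta)=\tO(n^{-1/2})$, and \eqref{eq:mono} gives the claim. By Condition~\ref{c:alg}(i), only rows lying on a bisector can make $\Psi_n(\hat\theta)$ nonzero, so $\Psi_n(\hat\theta)=\tO(1/n)$.

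(c) At both $\hat\theta$ and $\hat\theta+e$ the error in \eqref{eq:osc} is $\tO(n^{-3/4})$. Subtract the two equations and use \eqref{eq:mono}.

(d) Let $\theta^{(i)}\in\Theta$ solve $\Psi(\theta)=-n^{-1}\sum_{j\ne i}\psi(X_j,\theta^*)$, and set $\theta^{(i)}=\theta^*$ if there is no solution. It is independent of $X_i$. The right side equals $-\Psi_n(\theta^*)+\tO(1/n)$, so solutions exist for all $i$ by the inverse function theorem. By \eqref{eq:osc} and \eqref{eq:mono}, $\theta^{(i)}-\omega=\tO(n^{-3/4})$. A row violating (d) therefore has both slacks at $\theta^{(i)}$ at most $3h$ in absolute value.

If $\theta_k^*,\theta_l^*,\theta_{l'}^*$ are not collinear, the two normals are linearly independent. Given $\theta^{(i)}$ near $\theta^*$, this event then has probability at most $Ch^2$, and $nh^2\to0$. If they are collinear, the two bisectors at $\theta^*$ are parallel and distinct, so at every point one of the two slacks exceeds a positive constant in absolute value. Replacing $\theta^*$ by $\omega$ changes the slacks of the rows by only $\tO(n^{-1/2})$.
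\end{proof}

By (a) and (b), $C_k$ differs from $\{i:X_i\in V_k^*\}$ in $\tO(n^{1/2})$ rows. The law of large numbers then gives, in probability,
\begin{equation}
\label{eq:limits}
n_k/n\to\pi_k,\qquad n_k^{-1}\sum_{i\in C_k}\mu_i\to\bar\mu_k^*,\qquad\hat\Delta\to\Delta^*,\qquad\delta\to\delta^* .
\end{equation}

\subsection{The shift}

In this and the next two subsections, $d$ is as in Theorem~\ref{thm:main}(b). Put $t=\nu^\top y$ and
\[
t^*=\|\Delta^*-d\|,\qquad v^*=\dir(\Delta^*-d),\qquad\lambda^*=v^{*\top}\Lambda v^*,
\]
so that $t\to t^*>0$ and $v\to v^*$. For $i\in C_k$, abbreviate $\sigma_{il}=\sigma_{kl}(X_i;\omega)$. This is at least $-\tO(1/n)$, because $\sigma_{kl}(X_i;\hat\theta)\ge0$.

The assumption on $d$ gives $|q_{kl}|\ge c$. Hence $x_{il}^\circ=\tO(1)$. Since $a_k=O(s)$, the truncation of $\beta_{il}$ is inactive and $\beta_{il}=\tO(s)$. By Proposition~\ref{prop:sample}(a) and (d), at most one term of the sum in \eqref{eq:shift} is nonzero, and
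\begin{equation}
\label{eq:bsize}
\max_i|b_i|=\tO(s),\qquad\#\{i:b_i\ne0\}=\tO(nh).
\end{equation}

\begin{proposition}[The shift preserves the clusters]
\label{prop:shift}
Let $x'=x(z_0)$. Any partition of $x'$ that satisfies Condition~\ref{c:alg}(i) and has centroids $\theta'\in\Theta$ equals $\{C_1,\dots,C_K\}$. In particular, $x(z_0)\in A$.
\end{proposition}

\begin{proof}
Let $\tilde\theta$ be the centroids of $x'$ under the observed partition. By \eqref{eq:bsize}, $\tilde\theta_k=\hat\theta_k+a_kv+\tO(hs)$. Put $e=\theta'-\tilde\theta$.

\emph{Step 1: $e=\tO(s)$.} Every row moves by $\tO(s)$. The new label of row $i$ therefore differs from the index of the center $\theta'_k$ nearest to $X_i$ only if $X_i$ is within $\tO(s)$ of a bisector of $\theta'$. There are $\tO(ns)$ such rows. Since $\theta'$ consists of centroids, $\Psi_n(\theta')=\tO(s)$. Proposition~\ref{prop:sample}(b) and (c) give $\theta'-\hat\theta=\tO(s)$.

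\emph{Step 2: comparison with the original data.} Let $\I'$ be the set of rows whose new label differs from the observed one. Let $\I$ be the set of rows of $X$ whose nearest center under $\hat\theta+e$ is not the one with the observed label. Take $i\in C_k$ and $l\ne k$.

If $\sigma_{il}>h$, then both $\sigma_{kl}(x_i';\theta')$ and $\sigma_{kl}(X_i;\hat\theta+e)$ are at least $h-\tO(s)>0$. Row $i$ then receives label $l$ in neither assignment.

If $\sigma_{il}\le h$, which happens for at most one $l$, then $b_iq_{kl}=\beta_{il}$ and $X_i-x_{il}^\circ=\tO(h)$. Expanding the quadratic polynomial $\sigma_{kl}$,
\begin{align*}
\sigma_{kl}(x_i';\theta')-\sigma_{kl}(X_i;\hat\theta+e)
&=2(a_k-a_l)v^\top(X_i-\hat\theta_l)+2b_iv^\top(\hat\theta_k-\hat\theta_l)+\tO(hs)\\
&=\gamma+\tO(hs)\ \ge\ \gamma/2 .
\end{align*}
So if the new label of row $i$ is $l$, then $\sigma_{kl}(X_i;\hat\theta+e)\le-\gamma/2$. It follows that $\I'\subseteq\I$, and that a row of $\I'$ receives the same label in both assignments. Since $\sigma_{kl}(X_i;\hat\theta)\ge0$, it also follows that $\gamma=\tO(\|e\|)$ whenever $\I'\neq\emptyset$.

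\emph{Step 3: $\I'$ is empty.} Suppose not. Then $|\I|=\tO(n\|e\|)$ by Proposition~\ref{prop:sample}(a). For a row $i\in\I$ that passes from $k$ to $l$, put
\[
\ell_i=\tfrac12\{\sigma_{kl}(X_i;\hat\theta)-\sigma_{kl}(X_i;\hat\theta+e)\}
=e_k^\top(\hat\theta_k-X_i)-e_l^\top(\hat\theta_l-X_i)+O(\|e\|^2).
\]
The first expression shows that $\ell_i\ge0$. Sum first with the observed labels and then correct for the rows in $\I$, to get
\[
n\,e^\top\Psi_n(\hat\theta+e)=\sum_kn_k\|e_k\|^2-\sum_{i\in\I}\big\{\ell_i+\tO(s\|e\|)\big\}.
\]
Each $\theta'_k$ is the mean of its new cluster, so the same computation for $x'$ gives
\[
0=\sum_kn_k\|e_k\|^2-\sum_{i\in\I'}\big\{\ell_i+\tO(s\|e\|)\big\}.
\]
Subtracting and using $\I'\subseteq\I$, we obtain $e^\top\Psi_n(\hat\theta+e)\le\tO(s\|e\|^2)$. Proposition~\ref{prop:sample}(c) then gives $e=\tO(n^{-3/4})$, which contradicts $\gamma=\tO(\|e\|)$.

The last claim follows from Proposition~\ref{prop:cons}.
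\end{proof}

\begin{proposition}[The score of the shift]
\label{prop:score}
We have
\[
r_0=ns\big\{v^{*\top}\Lambda(\delta^*-\Delta^*)+o_P(1)\big\},\qquad\|z_0\|^2-\|y\|^2=-2ns\{t^*+o_P(1)\}.
\]
\end{proposition}

\begin{proof}
The second claim follows from $y^\top a=-nst$, $y^\top b=\tO(nhs)$, and $\|a+b\|^2=\tO(ns^2)$.

For the first, $\log\Pi(\omega)=O(\log n)$ and $\nu^\top z_0=t+\tO(s)$, so only the Jacobian matters. Let $\I_{kl}=\{i\in C_k:h<\sigma_{il}<2h\}$, a set of $\tO(nh)$ rows. Expand the logarithm in \eqref{eq:bprime} and replace $x^\circ_{il}$ by $X_i$:
\[
\log\det DT_\omega(y)=\frac2h\sum_{k\ne l}(a_k-a_l)\sum_{i\in\I_{kl}}v^\top(X_i-\omega_l)+\tO\big(n\gamma+nhs+ns^2/h\big).
\]
The error is $o(ns)$. Let $F_{kl}=V_k^*\cap V_l^*$, equipped with $(p-1)$-dimensional surface measure. We claim that
\begin{equation}
\label{eq:layer}
\frac1{nh}\sum_{i\in\I_{kl}}(1,X_i)\to\frac1{2\|\theta_k^*-\theta_l^*\|}\int_{F_{kl}}(1,x)f(x)\qquad\text{in probability}.
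\end{equation}
Indeed, replacing the condition $i\in C_k$ by $X_i\in V_k(\omega)$ changes $\tO(1)$ terms. For each of the polynomially many grid values $\omega$ within $n^{-1/3}$ of $\theta^*$, Bernstein's inequality puts the resulting sum within $\tO(\sqrt{nh})$ of its mean, simultaneously for all these values. The means converge as stated by dominated convergence, because $\|\nabla_x\sigma_{kl}\|=2\|\omega_k-\omega_l\|$ and the other bisectors involving $\theta_k^*$ meet this one in sets of surface measure zero.

Now $a_k/s\to a_k^*$, where $a_1^*=-1/\pi_1$, $a_2^*=1/\pi_2$, and the other limits are zero. The outward normal of $V_k^*$ on $F_{kl}$ is $n_{kl}=\dir(\theta_l^*-\theta_k^*)$. When we apply \eqref{eq:layer} and add the terms $(k,l)$ and $(l,k)$, the dependence on $x$ cancels. This leaves
\[
\frac{r_0}{ns}\to-\sum_{k<l}(a_k^*-a_l^*)\int_{F_{kl}}v^{*\top}n_{kl}\,f=-\sum_ka_k^*\int_{V_k^*}v^{*\top}\nabla f,
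\]
by the divergence theorem. By \eqref{eq:tweedie}, the right side is $v^{*\top}\Lambda(\delta^*-\Delta^*)$.
\end{proof}

\subsection{The spreads}

\begin{proposition}
\label{prop:spread}
For every $\xi>0$ there are an index $m$ and a constant $c_\xi>0$ such that the following holds with probability tending to one. The moves $z_{m,\pm}$ are accepted, $z_{m,\pm}=z_0\pm\epsilon g_m(y)$, $\|g_m(y)\|^2\ge c_\xi n$, and
\[
r_{m,\pm}\ge r_0+\tfrac12(\lambda^*-\xi)\,\epsilon^2\|g_m(y)\|^2 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: choice of the ball.} Let $\partial$ denote the derivative in the direction $v^*$. By Tweedie's formula and the compact support of $G$, $\partial\log f(\tau v^*)=-\lambda^*\tau+O(1)$ as $\tau\to\infty$. By the mean value theorem, the open set on which $-\partial^2\log f>\lambda^*-\xi/3$ is nonempty. It contains a closed ball lying in the interior of one cell $V_k^*$, and on this ball $\partial\log f$ has some Lipschitz constant $C_0$. Choose a rational ball $(c_m,\varrho_m)$ inside it with $3C_0^2\varrho_m^2\le\xi/3$.

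\emph{Step 2: acceptance.} The field $g_m$ moves only triples that lie in this ball. It moves them by $O(\epsilon)$ and preserves their sum. The correction $b$ vanishes near the ball, so $z_{m,\pm}=z_0\pm\epsilon g_m(y)$, the Jacobian of $T_\omega$ is unchanged, and $\nu^\top z_{m,\pm}=\nu^\top z_0$.

By Proposition~\ref{prop:cons}, the centroids of $\C(x(z_{m,\pm}))$ converge to $\theta^*$. The moved rows are therefore nearest to the $k$th centroid both before and after the spread. So this partition has the same centroids on $x(z_0)$ and satisfies Condition~\ref{c:alg}(i) there. By Proposition~\ref{prop:shift}, it is the observed partition.

\emph{Step 3: the Jacobian.} Consider one triple. Write $g\in\R^3$ for the field and $D$ for its derivative in the three coordinates $y_\ell$. By \eqref{eq:gform} and the antisymmetry of $J$, $\tr D=0$. The entries of $g$ sum to zero, so $\det D=0$. Hence
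\[
\det(I_3\pm\epsilon D)=1-\tfrac12\epsilon^2\tr(D^2).
\]
Since $g$ is twice continuously differentiable and has divergence zero, $\tr(D^2)=\sum_{\ell,\ell'}\partial_\ell\partial_{\ell'}(g_\ell g_{\ell'})$. Take $v=v^*$ and integrate by parts twice against the density $f(x_1)f(x_2)f(x_3)$:
\[
-\E\tr(D^2)=\E\sum_\ell g_\ell^2\,\{-\partial^2\log f(X_\ell)\}-\E\Big\{\sum_\ell g_\ell\,\partial\log f(X_\ell)\Big\}^2 .
\]
Because $\sum_\ell g_\ell=0$, we may subtract $\partial\log f(c_m)$ from each $\partial\log f(X_\ell)$ in the last term. That term is then at most $3C_0^2\varrho_m^2\E\|g\|^2$. Therefore $-\E\tr(D^2)\ge(\lambda^*-2\xi/3)\E\|g\|^2$, and $\E\|g\|^2>0$.

Both $\tr(D^2)$ and $\|g\|^2$ are bounded functions of the triple, and they are uniformly Lipschitz in $v$. Their averages over the triples thus converge to these expectations. Since $\log\det(I_3\pm\epsilon D)=-\frac12\epsilon^2\tr(D^2)+O(\epsilon^4)$, the claim follows.
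\end{proof}

\subsection{The separations}

\begin{proposition}
\label{prop:sep}
With probability tending to one, all $2K$ separations are accepted, have $\|z^{k,\pm}\|^2=\tO(n)$, and have scores at least $-\tO(n)$.
\end{proposition}

\begin{proof}
By \eqref{eq:bsize}, $H^2\|b\|^2=\tO(n^{0.6})$, which gives the bound on the norms. The logarithm of the weight is $-\tO(n)$. Also $|\nu^\top\zeta^k|\ge(\log n)^2$, while the other terms of $\nu^\top z^{k,\pm}$ are bounded. So $|\nu^\top z^{k,\pm}|\ge t$, which gives the bound on the scores.

We prove acceptance for $x'=x(z^{k,+})$; the other sign is symmetric. Call $\zeta^k_iv$ the \emph{anchor} of the cluster of row $i$. Apart from the term $Hb_i^{k,-}v$, each row of $x'$ is within $\log n+1$ of its anchor. Some starting tuple is within $o_P(1)$ of $\theta^*$ in the original data. It has one row in each cluster, and $b_i=0$ on these rows. By Condition~\ref{c:alg}(ii), the returned centroids $\theta'$ satisfy
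\[
W_{x'}(\theta')\le C(\log n)^2+2H^2\|b\|^2/n=O\{(\log n)^2\}.
\]
Each cluster has at least $cn$ rows with $b_i=0$, so each anchor is within $O(\log n)$ of a returned centroid. The anchors are at least $(\log n)^2$ apart, so this matches anchors and centroids one to one. Number the centroids accordingly.

Without the term $Hb_i^{k,-}v$, every row is then strictly nearest to the centroid of its observed cluster. That term affects only rows of $C_k$ and moves them in the direction $v$. It increases all their slacks, because $v^\top(\theta'_k-\theta'_l)>0$ for every $l\ne k$. By Condition~\ref{c:alg}(i), $\C(x')$ is the observed partition.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of (b)]
Fix $\xi\in(0,1)$ and take $m$ from Proposition~\ref{prop:spread}; eventually $m\le M$. Put
\[
w=\frac{2(1-\xi)\,ns\,t^*}{\epsilon^2\|g_m(y)\|^2}=O(s/\epsilon^2)\to0 .
\]
Give weight $1-w$ to the shift, $w/2$ to each of $z_{m,\pm}$, and $1/H$ to each separation. The weights sum to $1+2K/H\to1$. The constraints \eqref{eq:lp} are homogeneous, so we may check them before normalizing.

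The shift and the spreads contribute $a+b$ to the first constraint. By \eqref{eq:sep}, the separations contribute $\sum_k(b^{k,-}-b^{k,+})=-b$. The total is $a\in\mathrm{span}(\nu)$.

For the second constraint, note that $n/H=n^{0.25}$ while $ns=n^{0.35}$. By Propositions~\ref{prop:score} to~\ref{prop:sep}, its left side is
\[
\|z_0\|^2-\|y\|^2+w\epsilon^2\|g_m(y)\|^2+\tO(n/H)=-2ns\{\xi t^*+o_P(1)\},
\]
which is negative with probability tending to one. The weights are thus feasible, and the same propositions give
\[
\frac L{ns}\ge v^{*\top}\Lambda(\delta^*-\Delta^*)+(1-\xi)(\lambda^*-\xi)t^*-o_P(1).
\]
We have $\lambda^*t^*=v^{*\top}\Lambda(\Delta^*-d)$. As $\xi\to0$, the constant on the right therefore tends to
\[
v^{*\top}\Lambda(\delta^*-d)=\frac{(\Delta^*-d)^\top\Lambda(\delta^*-d)}{t^*},
\]
which is positive exactly when $d\notin\El^*$. Choosing $\xi$ small gives $L\ge cn^{0.35}$ with probability tending to one. Since $N=O(n)$, part (b) follows from \eqref{eq:pv}.
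\end{proof}

\begin{proof}[Proof of (a)]
Condition on $\mu$. For each ordered pair $(C,C')$ of disjoint nonempty sets of rows, Theorem~\ref{thm:barrier} gives
\[
\Prob\big(C,C'\in\C(X),\ \tilde p\le\alpha,\ d\in\El(\hat\Delta,\delta)\mid\mu\big)\le\alpha\,\Prob\big(C,C'\in\C(X)\mid\mu\big),
\]
where $\tilde p$, $\hat\Delta$, and $\delta$ refer to that pair. Summed over all pairs, the right side is $K(K-1)\alpha$. By \eqref{eq:limits}, the tested pair has $d\in\El(\hat\Delta,\delta)$ with probability tending to one. Hence
\begin{equation}
\label{eq:inside}
\Prob(\tilde p\le\alpha)\le K(K-1)\alpha+o(1),\qquad\text{uniformly in }\alpha .
\end{equation}
If the $\bar\mu_k^*$ are distinct, let $\xi$ be a third of their minimum distance. Sum only over the pairs on which the averages of $\mu$ are within $\xi$ of $\bar\mu_1^*$ and $\bar\mu_2^*$, respectively. By \eqref{eq:limits}, with probability tending to one the tested pair is the only returned pair of this kind. The expected number of such returned pairs thus tends to one, which gives the bound $\alpha$.
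\end{proof}

\begin{proof}[Proof of (c)]
For $d$ in the interior of $\El^*$, Theorem~\ref{thm:valid} and \eqref{eq:inside} with $\alpha=1/n$ give $\Prob(d\notin\mathcal S_n)\to0$. For $d$ as in (b), $\Prob(d\in\mathcal S_n)\to0$. The remaining values of $d$ have volume zero. Fubini's theorem and dominated convergence complete the proof.
\end{proof}

\section{Proofs of the corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $w=\dir(\Delta^*)$. The two cells are half-spaces with normal $w$, so \eqref{eq:tweedie} and the divergence theorem give $\Lambda(\Delta^*-\delta^*)=c\,w$ with $c=(\pi_1^{-1}+\pi_2^{-1})\int_{F_{12}}f>0$. Next, $\Prob(X_1\in V_1^*\mid\mu_1)$ is an increasing function of $w^\top\mu_1$, so
\[
w^\top\delta^*=\mathrm{Cov}\big\{w^\top\mu_1,\ \Prob(X_1\in V_1^*\mid\mu_1)\big\}/(\pi_1\pi_2)\ge0 .
\]
Therefore $\Delta^{*\top}\Lambda\delta^*=\delta^{*\top}\Lambda\delta^*+c\,w^\top\delta^*>0$, that is, $0\notin\El^*$. The other assumption of Theorem~\ref{thm:main}(b) reads $\|\Delta^*\|^2\ne0$, which holds.
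\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
\emph{Step 1: the minimizer.} A minimizer of $W$ exists, since minimizing sequences are bounded (see the proof of Proposition~\ref{prop:cons}). Its centers are the conditional means of the half-spaces $\{w^\top x>c\}$ and $\{w^\top x<c\}$, where $w=\dir(\theta_1-\theta_2)$ and $c=w^\top(\theta_1+\theta_2)/2$. The variable $Y=w^\top X_1$ is an equal mixture of $\mathcal N(\pm\kappa',1)$, with $\kappa'=\kappa|w^\top u|$.

The density of $S=|Y|$ has logarithmic derivative $\kappa'\tanh(\kappa'x)-x$, which is concave on $[0,\infty)$ and zero at the origin. So the density is nondecreasing up to its mode and strictly log-concave after it. Hence $S$ has a strictly increasing hazard rate. Consequently $\E[S-c\mid S>c]\le\E S$ for $c>0$, and the density of $S$ at zero is less than $1/\E S$.

Suppose that $c>0$, and let $r=\Prob(S\le c)$. The first consequence gives $r\E S\le\E\min(S,c)<c$. Then
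\[
\E[c-Y\mid Y<c]=c+\frac{\E[S\one\{S>c\}]}{1+r}\ge\frac{c+\E S}{1+r}>\E S\ge\E[Y-c\mid Y>c].
\]
This contradicts the fact that $c$ is the midpoint of the two conditional means. By symmetry $c=0$. Thus $\theta_1=-\theta_2=(\E S)w$ and $W(\theta)=\E\|X_1\|^2-(\E S)^2$. Since $\E S$ is strictly increasing in $\kappa'$, the minimizer is unique up to relabeling, and
\[
\theta_1^*=-\theta_2^*=mu,\qquad m=\kappa\{2\Phi(\kappa)-1\}+2\phi(\kappa).
\]

\emph{Step 2: the Hessian.} The function $W$ is smooth where $\theta_1\ne\theta_2$, being a sum of Gaussian integrals over half-spaces. The density of $u^\top X_1$ at zero is $\phi(\kappa)$. Accounting for the mass that crosses the bisector, the second-order term of $W(\theta^*+e)-W(\theta^*)$ is
\[
\tfrac12\big(\|e_1\|^2+\|e_2\|^2\big)-\frac{\phi(\kappa)}{2m}\Big[m^2\{u^\top(e_1+e_2)\}^2+\|(I_p-uu^\top)(e_1-e_2)\|^2\Big].
\]
This form is positive definite if $2\phi(\kappa)m<1$ and $2\phi(\kappa)<m$. The first inequality is the second consequence in Step~1. The other holds because $2\phi(\kappa)<\sqrt{2/\pi}<m$. So Condition~\ref{c:pop} holds.

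\emph{Step 3: the ellipsoid.} We have $\bar\mu_1^*=-\bar\mu_2^*=\kappa\{2\Phi(\kappa)-1\}u\ne0$. This gives the stated $\delta^*$ and $\Delta^*$, and Corollary~\ref{cor:two} applies. The set $\El^*$ is the ball with center $2\{m-\phi(\kappa)\}u$ and radius $2\phi(\kappa)$. Under the stated bound on $|u_j|$, its interior contains a point $d$ with $d_j=0$. Theorem~\ref{thm:main}(a), applied to this $d$, completes the proof.
\end{proof}

\end{document}
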